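# A short proof that conical dimension recovers the dimension of a densely sampled manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Michea and Zha state that the conical dimension of a sample point equals the dimension of the sampled manifold, provided that neighborhoods are small and the sampling is dense. We give a short proof of this theorem, in which the lower bound follows from one choice of direction and one completed square. It covers all dimensions and manifolds with boundary, and it allows the density constant to be raised from $0.2767\ldots$ to $1/\sqrt{12}=0.2886\ldots$. Two hypotheses must be stated with care: density is measured at the scale of the point being tested, and the tangent half ball defining that scale must be covered by the nearby part of the manifold. We show by examples that the theorem is false if either correction is omitted.

## 1 Introduction

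Most manifold learning algorithms need to be told the dimension of the manifold underlying the data. It can be estimated from local covariance matrices [2] or from the distribution of distances to nearest neighbors [3]. Among the methods with deterministic guarantees, that of Dey, Giesen, Goswami and Zhao [4] examines Voronoi cells, and that of Giesen and Wagner [5] fits flats to the neighbors of a sample. A recent survey is [6].

Yang, Michea and Zha [1] proposed the *conical dimension*: the least dimension of a subspace making an angle at most $\pi/4$ with every vector from a sample to one of its neighbors. Their main theorem [1, Proposition 2.1] says that this is the dimension $d$ of the manifold under two sampling conditions. Theirs is the only earlier proof we know. For the lower bound it treats $d=1$ and $d>1$ separately, uses connectedness, projects a cone to a plane, and inscribes a disc in a sector. It then passes from this disc to an empty ball centered on the manifold, without estimating the effect of curvature.

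The purpose of this article is to replace that construction by a two-line inequality, which also accounts for curvature. Our upper bound is the tangent ball argument of [1], written as Federer's inequality [7, Theorem 4.18] and rederived below. The plan of finding a point of the manifold with no sample near it also comes from [1]. Testing a subspace against a tangent direction orthogonal to it is a standard device, close in spirit to [5]. What we add is the choice of the test point and the computation that follows. The proof uses no outside result.

Read literally, the statement in [1] is false. We prove it with two corrections, which supply properties that the argument in [1] relies on. Section 2 states these corrections and gives the proof. Section 3, on which the proof does not depend, shows why they are needed. Section 4 concludes.

## 2 Conical dimension

### 2.1 Notations and Definitions

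Let $\mathcal M\subset\mathbb R^m$ be a smooth compact manifold of dimension $d\ge1$, possibly with boundary. Let $X=\{x_1,\dots,x_N\}\subset\mathcal M$ be a set of samples, each with a neighborhood $\mathcal N_i\subset X$ containing $x_i$. We write $B$ and $\bar B$ for open and closed balls of $\mathbb R^m$. The tangent space $T_i$ at $x_i$ is regarded as a linear subspace, with orthogonal projection $P_i$.

A *tangent ball* at $x_i$ is a ball $\bar B(x_i+\rho\nu,\rho)$, where $\nu$ is a unit vector orthogonal to $T_i$. The *radius* of $\mathcal M$ at $x_i$ is the largest $R_i\in(0,\infty]$ such that tangent balls of radius $\rho<R_i$ meet $\mathcal M$ only at $x_i$. Put
$$\mathcal M_i=\mathcal M\cap\bar B(x_i,\sqrt2R_i).$$

The *scale* $s_i>0$ is the largest number with the following two properties (the proof does not use maximality):

(a) $X\cap B(x_i,s_i)\subset\mathcal N_i$.

(b) For some nonzero $p\in T_i$, every $q\in T_i$ with $|q|<s_i$ and $q\cdot p\ge0$ equals $P_i(x-x_i)$ for some $x\in\mathcal M_i$.

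Projection does not increase lengths, so (b) gives $s_i\le\sqrt2R_i$.

The first correction is in (b), where [1] has $\mathcal M$ in place of $\mathcal M_i$. The argument in [1] needs the point of the manifold lying over $q$ to be near $x_i$. Example 3.2 shows that the theorem fails if distant points are allowed.

### 2.2 Definition of Conical Dimension

For a linear subspace $V\subset\mathbb R^m$, the cone with vertex $x$ and direction $V$ is
$$C(x,V)=\{y:\ \operatorname{dist}(y-x,V)\le|y-x|/\sqrt2\}.$$
It consists of $x$ and the points $y$ for which $y-x$ makes an angle at most $\pi/4$ with $V$.

**Definition 2.1** ([1]). *The conical dimension $cdim(x_i)$ is the least value of $\dim V$ for which $\mathcal N_i\subset C(x_i,V)$.*

### 2.3 Recovering the intrinsic dimension

**Proposition 2.1.** *Let $x_i$ be a sample, with $R_i$ and $s_i$ as in Section 2.1. Suppose that*

*(1) $\mathcal N_i\subset\bar B(x_i,\sqrt2R_i)$;*

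*(2) for every $x\in\mathcal M\cap B(x_i,s_i)$ there is a sample $y\in X$ with $|x-y|<s_i/\sqrt{12}$.*

*Then $cdim(x_i)=d$.*

Condition (1) is that of [1]. In condition (2), [1] uses the smaller constant
$$c=\frac{\sin(\pi/8)}{1+\sin(\pi/8)}=0.2767\ldots<\frac1{\sqrt{12}},$$
so the proposition holds with $c$ as well.

The second correction is that $s_i$ in (2) is the scale of the point being tested. The statement in [1] has the scale of the approximating sample $y$, but the proof in [1] uses the scale of the tested point, as we do. Example 3.1 shows that this matters.

*Proof.* Translate and rescale so that $x_i=0$ and $s_i=1$. Write $T=T_i$ and $R=R_i$, so that $\sqrt2R\ge1$. Let $z^\perp$ denote the component of a vector $z$ orthogonal to $T$.

If $z\in\mathcal M$ and $z^\perp\neq0$, take $\nu=z^\perp/|z^\perp|$. For all $0<\rho<R$ we have $|z-\rho\nu|^2\ge\rho^2$, that is, $2\rho|z^\perp|\le|z|^2$. Hence
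$$|z^\perp|\le\frac{|z|^2}{2R}\le\frac{|z|^2}{\sqrt2}\qquad\text{for all }z\in\mathcal M.\tag{2.1}$$
By (1) and the first inequality in (2.1), $\mathcal N_i\subset\mathcal M_i\subset C(0,T)$. Thus $cdim(x_i)\le d$.

Now suppose that $\mathcal N_i\subset C(0,V)$ with $\dim V<d$. Choose a unit vector $u\in T$ orthogonal to $V$, with its sign such that $u\cdot p\ge0$. By (b) there is a point $x=u/2+x^\perp$ in $\mathcal M_i$. It lies in $C(0,T)$, so $1/2\le|x|\le1/\sqrt2$.

By (2) there is a sample $y$ with $|x-y|^2<1/12$. Its norm $r$ satisfies $r<1/\sqrt2+1/\sqrt{12}<1$, so $y\in\mathcal N_i$ by (a). Therefore $u\cdot y\le\operatorname{dist}(y,V)\le r/\sqrt2$. Also $2x^\perp\cdot y^\perp\le|x|^2r^2$ by (2.1). It follows that
$$
\begin{aligned}
|x-y|^2&=|x|^2+r^2-u\cdot y-2x^\perp\cdot y^\perp\ \ge\ |x|^2(1-r^2)+r^2-\frac r{\sqrt2}\\
&\ge\frac{1-r^2}{4}+r^2-\frac r{\sqrt2}\ =\ \frac{1+(3r-\sqrt2)^2}{12}\ \ge\ \frac1{12}.
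\end{aligned}
$$
This contradicts the choice of $y$. ∎

**Remark 2.1.** The dimension can still be recovered without the second correction. Suppose that (1) holds at every sample, and that each $x\in\mathcal M$ has a sample $x_j$ with $|x-x_j|<cs_j$. The upper bound used only (1), and our condition (2) holds at any sample of largest scale. Hence $\max_i cdim(x_i)=d$.

## 3 The sampling conditions

Let $\tilde s_i\ge s_i$ denote the scale of [1], defined with $\mathcal M$ in place of $\mathcal M_i$ in (b). A set is called $\epsilon$-dense if every point of $\mathcal M$ is within distance $\epsilon$ of it.

### 3.1 Necessity of the corrections

**Example 3.1 (the scale must be that of the tested point).** Let $\mathcal M$ be the unit sphere in $\mathbb R^3$, so that every $R_j=1$. Choose $X$ so that $X\setminus\{x_1\}$ is $0.01$-dense. Set $\mathcal N_1=\{x_1\}$, and $\mathcal N_j=X\cap B(x_j,0.1)$ for $j\ne1$.

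Condition (1) holds everywhere, and $\tilde s_j\ge s_j\ge0.1$ for $j\neq1$. So each $x\in\mathcal M$ has a sample $x_j$ with $|x-x_j|\le0.01<cs_j$. The hypotheses as printed in [1] therefore hold with either definition of the scale. Yet $cdim(x_1)=0$.

**Example 3.2 (the half ball must be covered from nearby).** On the unit sphere, with coordinates $(a,b,h)$, take the union of the bowl $\{h\le1/2\}$ and the thin handle $\{|b|\le0.001\}$. Enlarge it slightly at the four corners to obtain a smooth connected surface $\mathcal M$ with boundary. Choose a $0.01$-dense set $X$ that contains $x_1=(0,0,1)$ and whose points with $h>0.9$ all lie on the circle $b=0$. Set $\mathcal N_j=X\cap B(x_j,0.1)$ for all $j$. Again $R_j=1$, so (1) holds.

For $q\in T_j$ with $|q|<0.1$, the two points $q\pm\sqrt{1-|q|^2}\,x_j$ of the sphere project to $q$. Their midpoint is $q$, so one of them has $h<0.1$ and belongs to $\mathcal M$. Thus $\tilde s_j\ge0.1$ for all $j$, and every point of $\mathcal M$ is at distance less than $c\min_j\tilde s_j$ from a sample. However, $\mathcal N_1$ lies in the cone at $x_1$ directed by the $a$-axis. Hence $cdim(x_1)\le1<d$.

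### 3.2 Manifolds without boundary

When there is no boundary, all that is needed from the first correction is its bound on the scale.

**Proposition 3.1.** *If $\mathcal M$ has no boundary and $\tilde s_i\le\sqrt2R_i$, then Proposition 2.1 holds with $\tilde s_i$ in place of $s_i$.*

*Proof.* Put $x_i=0$ and drop the index from $R_i$, $T_i$ and $P_i$. Besides the bound on the scale, property (b) was used only to find a point of $\mathcal M_i$ over one tangent vector, whose length is now $\tilde s_i/2<R$. It is therefore enough to show that $P(\mathcal M_i)$ contains $D=T\cap B(0,\rho)$ for each $\rho<R$.

Take a smooth map $\varphi:T\to S^d$ that sends $D$ diffeomorphically onto the complement of a point $e$, and sends $T\setminus D$ to $e$. Define $f:\mathcal M\to S^d$ by $f(z)=\varphi(Pz)$ if $|z^\perp|<R$, and $f(z)=e$ otherwise. By (2.1), $|z^\perp|=R$ implies $|Pz|\ge R>\rho$. So $f$ is constant near such points, and is smooth. Also by (2.1), the only preimage of $\varphi(0)$ is $0$, which is a regular point.

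For a smooth map from a compact manifold without boundary to a connected manifold of the same dimension, all regular values have the same number of preimages modulo 2 [8, §4]. An omitted value is regular, so $f$ is onto. Hence each $q\in D$ equals $Pz$ for some $z\in\mathcal M$ with $|z^\perp|<R$. Such a point has $|z|<\sqrt2R$. ∎

For a statement about a single sample, some bound on $\tilde s_i/R_i$ is necessary even without boundary.

**Example 3.3.** Form a smooth closed surface by rotating the following plane curve about the vertical axis. The curve follows the unit circle centered at $(0,1)$ from $x_1=(0,0)$ to $(1,1)$. Without entering that circle, it then runs within $0.01$ of the straight segment to $(3,3)/\sqrt2$. Finally, staying outside $B(0,3)$, it passes through $(3,3)$ and returns to the axis. Let $\Gamma$ be the circle traced by $(1,1)$.

Let $X$ consist of $x_1$ and sufficiently fine samples of $\Gamma$ and of $\mathcal M\setminus B(0,3)$. Put $\mathcal N_1=X\cap B(0,3)$. Then $R_1=1$, $\tilde s_1\ge3$ and $\mathcal N_1\subset\bar B(0,\sqrt2)$. Since $2\sin(\pi/8)$ and $(3-\sqrt2)/2$ are both less than $0.8$, the set $X$ is $0.82$-dense, and $0.82<3c$. So both conditions hold at $x_1$ with the scale $\tilde s_1$. But $\mathcal N_1$ lies in the cone directed by the vertical axis, and $cdim(x_1)=1<d$.

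## 4 Conclusions and Remarks

With its hypotheses corrected as in Section 2, the theorem of [1] follows from the single inequality (2.1). This inequality places the neighbors in the cone around the tangent space. It also bounds the only curvature term in the distance from the test point to a neighbor. The argument needs neither connectedness nor a distinction between dimensions. We do not claim that $1/\sqrt{12}$ is the best constant. The result concerns the exact conical dimension of noiseless samples, and does not address the approximate algorithm of [1].
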